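# On the Learning Curve of Gaussianization with Random Rotations at Arbitrary Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussianization builds a normalizing flow by alternating rotations with one-dimensional transforms. For Gaussian input in $D$ dimensions and random rotations, its loss is known to shrink by about $D/(D+2)$ per layer once it is small. We remove the small-loss assumption and bound the expected loss from both sides by an explicit function of the input spectrum, at every depth. The formula is asymptotically exact when the initial loss is $o(D)$ and correct up to constant factors when it is $\mathcal O(D)$. For every input, it becomes exact as the depth grows. We also determine the number of layers needed to reach a small loss, with its leading constant in high dimension, uniformly over all covariances.

## 1 Introduction

Comparing generative architectures requires knowing how much depth they need. Gaussianization (Chen & Gopinath, 2000; Laparra et al., 2011) is a natural test case, because each of its layers can be fitted in closed form.

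Draxler et al. (2023) studied this model with random rotations and input $\mathcal N(0,\Sigma)$. Their convergence theorem says that an initial loss $\mathcal L\ll1$ decays approximately like $\rho^L\mathcal L$ over $L$ layers, where
$$\rho=1-\frac2{D+2}.$$
The loss is a sum over $D$ eigenvalues, so even a well-conditioned input can have $\mathcal L$ of order $D$. The assumption $\mathcal L\ll1$ therefore describes only the end of training.

This paper treats the whole training run. Its contributions are:

- The expected covariance of the model is computed exactly. As a consequence, the symmetrized loss contracts in expectation by exactly $\rho$ per layer, for every $\Sigma$ (Section 4.1).
- The expected loss follows an explicit learning curve. The error is uniform in the depth and is controlled by the loss *per dimension* (Section 4.2).
- The required depth is determined from above and below for every $\Sigma$. It depends on the input through $\operatorname{tr}\Sigma^{-1}$ (Section 4.3).

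## 2 Related Work

The closest work is Draxler et al. (2023), from which we take the setting, the covariance recursion and the factor $\rho$. They infer that at least about $\frac{D+1}2\log(\mathcal L/\varepsilon)$ layers are needed to reach loss $\varepsilon$ when $\mathcal L\ll1$.

Two later results apply to the same recursion at arbitrary loss. Meterez et al. (2024, Theorem 1) meet it in linear networks with batch normalization and orthogonal weights. In our notation, they prove exponential decay on a time scale of $CD^2(1+2\mathcal L)$ layers. Chen & Liu (2025, Theorem 2.2) meet it in rotated mean-field inference, where it acts on the precision matrix. They prove a one-step contraction by $1-2/((D+2)\chi^2)$, where $\chi$ is the current condition number. Both results are upper bounds whose time scale deteriorates with the input. Our bounds are two-sided and have the input-independent time scale $1/\log(1/\rho)\approx D/2$.

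Thurin et al. (2026) analyze a variant with decreasing step sizes. They control the eigenvalues of the iterates in expectation and obtain polynomial rates in sliced Wasserstein distance.

Our exact identity has a precedent in numerical linear algebra. Detherage & Shah (2025) show that the potential $\sum_i(B_{ii}(B^{-1})_{ii}-1)$ contracts exactly in expectation under randomly pivoted factorization steps. On matrices with unit diagonal, their potential is a multiple of our symmetrized loss, although their iteration is different.

## 3 Gaussianization Fundamentals

### 3.1 Model

Let $D\ge2$, and let the data be $\mathcal N(0,\Sigma)$ with eigenvalues $\lambda_1,\dots,\lambda_D>0$.

**Assumption 1.** $\operatorname{tr}\Sigma=D$ and $\Sigma\ne I$.

Block $\ell$ rotates the data by an independent Haar matrix $Q_\ell\in O(D)$. It then applies to each coordinate the increasing map that makes it standard normal. For Gaussian data these maps are linear, so the latent covariance satisfies $\Sigma_0=\Sigma$ and
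$$\Sigma_\ell=\Delta_\ell^{-1/2}Q_\ell\Sigma_{\ell-1}Q_\ell^\top\Delta_\ell^{-1/2},\qquad \Delta_\ell=\operatorname{Diag}(Q_\ell\Sigma_{\ell-1}Q_\ell^\top).\tag{1}$$
Every block outputs trace $D$, so unnormalized input costs one extra layer.

After $L$ blocks the flow is the matrix $F_L=\Delta_L^{-1/2}Q_L\cdots\Delta_1^{-1/2}Q_1$. Samples generated by the model have covariance $\Gamma_L=F_L^{-1}F_L^{-\top}$.

### 3.2 Loss

The training loss is the KL divergence from $\mathcal N(0,\Sigma)$ to $\mathcal N(0,I)$. We also use the *symmetrized loss* $\mathcal K$, the average of the KL divergences in the two directions. With $\varphi(x)=x-1-\log x$,
$$\mathcal L=-\tfrac12\log\det\Sigma=\tfrac12\sum_j\varphi(\lambda_j),\qquad \mathcal K=\tfrac14(\operatorname{tr}\Sigma^{-1}-D)=\sum_j\frac{(\lambda_j-1)^2}{4\lambda_j}.$$
Their values at $\Sigma_L$ are $\mathcal L^{(L)}$ and $\mathcal K^{(L)}$. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

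## 4 Analytic behavior at arbitrary loss

### 4.1 Exact mean dynamics

**Theorem 1.** *Under Assumption 1, for every $L\ge0$,*
$$\mathbb E\,\Gamma_L=\rho^LI+(1-\rho^L)\Sigma,\qquad \mathbb E\,\mathcal K^{(L)}=\rho^L\mathcal K,$$
$$\mathbb E\,\mathcal L^{(L)}\le\tfrac12\log\det\big(I+\rho^L(\Sigma^{-1}-I)\big)\le2\rho^L\mathcal K.$$

Although (1) is nonlinear, **the expected model covariance moves along a straight line from $I$ to $\Sigma$.** The proof is in Appendix A.1.

### 4.2 Learning curve

For $r\in[0,1]$, define
$$\Lambda_r(\Sigma)=\frac12\sum_j\Big[\log w_j-\frac12\Big(1-\frac1{w_j}\Big)\Big],\qquad w_j=1-r+\frac r{\lambda_j}.\tag{2}$$
Then $\Lambda_1(\Sigma)=\mathcal L$, and $\Lambda_r(\Sigma)/r\to\mathcal K$ as $r\to0$. The following is our main result.

**Theorem 2.** *Under Assumption 1, put $\eta=(\mathcal L+\sqrt{\mathcal L})/D$. For every $L\ge0$,*
$$e^{-C\eta}\ \le\ \frac{\mathbb E\,\mathcal L^{(L)}}{\Lambda_{\rho^L}(\Sigma)}\ \le\ \min\{2,\,1+C\eta\}.\tag{3}$$
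*For every fixed $D$ and $\Sigma$, the ratio tends to $1$ as $L\to\infty$. Equivalently,*
$$\lim_{L\to\infty}\rho^{-L}\,\mathbb E\,\mathcal L^{(L)}=\tfrac14(\operatorname{tr}\Sigma^{-1}-D).$$

Thus **the condition $\mathcal L\ll D$ suffices to predict the entire learning curve with small relative error.** If $\mathcal L=\mathcal O(D)$, the prediction is correct up to constant factors at all depths. This covers every input of bounded condition number.

The proof, in Appendix A.3, shows that $\Lambda_{\rho^{L-\ell}}(\Sigma_\ell)$ is nearly a martingale in $\ell$. The relative error of each step is charged to the decrease of $\eta$ in that step, so the accumulated error does not grow with $L$.

### 4.3 Required number of layers

Let $T_\varepsilon=\min\{L:\mathcal L^{(L)}\le\varepsilon\}$.

**Theorem 3.** *Under Assumption 1, let $0<\varepsilon\le\min\{1,\mathcal K\}$ and*
$$L_*=\frac{\log(\mathcal K/\varepsilon)}{\log(1+2/D)}.$$
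*Then*
$$\mathbb E\,|T_\varepsilon-L_*|\le C\Big(1+D\sqrt\varepsilon+\sqrt{L_*}+\frac{L_*}D\Big).$$
*If also $\varepsilon\le e^{-8}\mathcal K$, then $cL_*\le\mathbb E\,T_\varepsilon\le CL_*$.*

There is no restriction on the loss or the condition number. Whenever $D\to\infty$ and $\mathcal K/\varepsilon\to\infty$ with $\varepsilon\le1$,
$$T_\varepsilon=(1+o(1))\,\frac D2\log\frac{\operatorname{tr}\Sigma^{-1}-D}{4\varepsilon}$$
in mean and in probability. The proof is in Appendix A.4.

For example, let one eigenvalue $\lambda$ be very small and the others equal. Then $\mathcal L=\frac12\log(1/\lambda)+\mathcal O(1)$ and $\mathcal K=1/(4\lambda)+\mathcal O(1)$. For fixed $\varepsilon$, extrapolating the small-loss formula would predict about $\frac D2\log\log(1/\lambda)$ layers. The true number is about $\frac D2\log(1/\lambda)$.

### 4.4 Relation to earlier rates

**Corollary 4.** *Under Assumption 1, for every $L\ge0$,*
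$$\Big|\log\frac{\mathbb E\,\mathcal L^{(L)}}{\rho^L\mathcal L}\Big|\le4(\mathcal L+\sqrt{\mathcal L}),\qquad \mathbb E\,\mathcal L^{(L)}\le\frac2{\lambda_{\min}}\,\rho^L\mathcal L.$$

The first bound is the theorem of Draxler et al. (2023), with an explicit two-sided error that is uniform in $L$.

By the second bound, the expected loss is at most $\varepsilon$ once
$$L\ge\frac{D+2}2\Big(\log\frac{2\mathcal L}\varepsilon+\log\frac1{\lambda_{\min}}\Big).$$
Here $\log(1/\lambda_{\min})\le\min\{\log\chi,\,1+2\mathcal L\}$. The multiplicative $\chi^2$ of Chen & Liu (2025) becomes an additive $\log\chi$. The depth $\mathcal O(D^2(1+\mathcal L)\log(\mathcal L/\varepsilon))$ of Meterez et al. (2024) becomes $\mathcal O(D(1+\mathcal L+\log(\mathcal L/\varepsilon)))$.

## 5 Conclusion

The factor $D/(D+2)$ governs Gaussianization on every Gaussian input. It is the exact mean contraction of the model covariance and the exact asymptotic rate of the expected loss. Together with the spectrum, it determines the learning curve and the required depth.

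The results concern Gaussian input and layer-by-layer training with exact marginals. The constants are not optimized. When $\mathcal L\gg D$, Theorem 3 still applies, but the two sides of (3) separate. Finding the loss at intermediate depths in that regime remains open.

## References

- Carbery, A. and Wright, J. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 2001.
- Chen, S. S. and Gopinath, R. A. Gaussianization. *NeurIPS*, 2000.
- Chen, Y. and Liu, S. Rotated mean-field variational inference and iterative Gaussianization. arXiv:2510.07732, 2025 (version of July 2026).
- Detherage, I. and Shah, R. Matrix factorizations with uniformly random pivoting. arXiv:2505.02023, 2025.
- Draxler, F., Kühmichel, L., Rousselot, A., Müller, J., Schnörr, C., and Köthe, U. On the convergence rate of Gaussianization with random rotations. *ICML*, 2023.
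- Laparra, V., Camps-Valls, G., and Malo, J. Iterative Gaussianization: from ICA to random rotations. *IEEE Trans. Neural Networks*, 2011.
- Meckes, E. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.
- Meterez, A., Joudaki, A., Orabona, F., Immer, A., Rätsch, G., and Daneshmand, H. Towards training without depth limits: batch normalization without gradient explosion. *ICLR*, 2024.
- Thurin, G., Boyer, C., and Nadjahi, K. Convergence rates for distribution matching with sliced optimal transport. arXiv:2602.10691, 2026.

## A Proofs

In statements about one block, $\Sigma$ is its input, $Q$ its rotation, and a prime marks its output. Let $q_i$ be the rows of $Q$, written as column vectors. Put
$$A=\Sigma-I,\quad a=\|A\|_F,\quad s_i=q_i^\top\Sigma q_i,\quad S=\sum_is_iq_iq_i^\top,\quad Z=S-\mathbb ES,\quad\Psi=\mathcal L+\sqrt{\mathcal L}.$$
Since $\sum_is_i=D$, we have $\operatorname{tr}Z=0$, and
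$$\Sigma'=QS^{-1/2}\Sigma S^{-1/2}Q^\top,\qquad\delta:=\mathcal L-\mathcal L'=\tfrac12\sum_i\varphi(s_i)\ge0.\tag{4}$$

Write $q=q_1$ and $s=s_1$. We represent $q=g/|g|$ with $g\sim\mathcal N(0,I)$, so that $q$ and $|g|$ are independent. The symbol $\|\cdot\|_p$ denotes the $L^p$ norm of a random variable, and $\|\cdot\|_*$ the trace norm of a matrix.

### A.1 Proof of Theorem 1

As $\operatorname{tr}A=0$, Wick's formula gives $\mathbb E[(g^\top Ag)gg^\top]=2A$ and $\mathbb E[(g^\top Ag)^2gg^\top]=2a^2I+8A^2$. Divide by $\mathbb E|g|^4=D(D+2)$ and $\mathbb E|g|^6=D(D+2)(D+4)$, respectively, and sum over the rows. This yields
$$\mathbb ES=\rho I+(1-\rho)\Sigma,\qquad\mathbb E(S-I)^2=\frac{2a^2I+8A^2}{(D+2)(D+4)}.\tag{5}$$

In block $\ell+1$ we have $\Gamma_{\ell+1}=F_\ell^{-1}SF_\ell^{-\top}$ and $\Sigma_\ell=F_\ell\Sigma_0F_\ell^\top$. Hence
$$\mathbb E[\Gamma_{\ell+1}\mid Q_1,\dots,Q_\ell]=\rho\Gamma_\ell+(1-\rho)\Sigma_0.$$
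With $\Gamma_0=I$, this proves the first identity. The second follows from $\operatorname{tr}\Sigma_L^{-1}=\operatorname{tr}(\Sigma_0^{-1}\Gamma_L)$.

Finally, $\mathcal L^{(L)}=\frac12\log\det(\Sigma_0^{-1}\Gamma_L)$ is concave in $\Gamma_L$. Jensen's inequality and $\log x\le x-1$ give the two upper bounds. ∎

### A.2 Auxiliary estimates

By invariance of the Haar measure, we take $\Sigma$ diagonal in all one-block estimates. With $w_j$ as in (2), define
$$U_r=\tfrac12\sum_j\log w_j,\qquad V_r=\tfrac12\sum_j(1-1/w_j),\qquad\text{so that}\quad\Lambda_r=U_r-\tfrac12V_r.$$

**Lemma 5.** *Under Assumption 1:*

(a) $\lambda_{\min}\mathcal K\le\mathcal L\le\lambda_{\max}\mathcal K$ *and* $|\log\lambda_j|\le2\Psi$. *In particular,* $|\log(\mathcal L/\mathcal K)|\le2\Psi$.

(b) $4\lambda_{\min}\mathcal L\le a^2\le4(1+a)\mathcal L$ *and* $a\le D$.

(c) $\sum_{\lambda_j\le2}(\lambda_j-1)^2+\sum_{\lambda_j>2}(\lambda_j-1)\le8\mathcal L$.

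(d) $0\le V_r\le U_r$, $\ \Lambda_r\le U_r\le2\Lambda_r$, *and* $r\mathcal L\le U_r\le2r\mathcal K$.

*Proof.* From $\varphi(x)=\int_1^x(t-1)t^{-1}dt$ we get
$$\frac{(x-1)^2}{2\max(1,x)}\le\varphi(x)\le\frac{(x-1)^2}{2\min(1,x)}.\tag{6}$$
Together with $\lambda_{\min}\le1\le\lambda_{\max}\le1+a$, this gives (c) and the first claims of (a) and (b). Also $a^2=\operatorname{tr}\Sigma^2-D\le D^2$. For $y=\log\lambda_j$, we have $y^2/(2+|y|)\le\varphi(e^y)\le2\mathcal L$, whence $|y|\le2\Psi$.

For (d), convexity gives $1/w_j\le1-r+r\lambda_j$, so $V_r\ge0$. The inequality $1-1/w\le\log w$ gives $V_r\le U_r$. Finally, $U_r$ is concave in $r$, with $U_0=0$, $U_1=\mathcal L$ and slope $2\mathcal K$ at zero. ∎

By (4) and Lemma 5(a), all iterates stay in a compact set of positive definite matrices.

**Lemma 6.** *Let $B$ be a fixed symmetric matrix and $2\le p\le8$.*

(a) $\|s-1\|_p\le Ca/D$. *If $B\succeq0$, then* $\|q^\top Bq\|_p\le C\operatorname{tr}B/D$.

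(b) $\mathbb Es^{-1/4}\le C$. *If $a\le D/30$, then* $\|1/s\|_4\le C$.

(c) $\|\operatorname{tr}(BZ)\|_4\le Ca\|B\|_F/D^{3/2}$.

*Proof.* (a) For traceless $B$, Gaussian hypercontractivity gives
$$D\|q^\top Bq\|_p\le\|g^\top Bg\|_p\le(p-1)\sqrt2\,\|B\|_F.\tag{7}$$
Apply this to $A$ and to the traceless part of $B$, and use $\|B\|_F\le\operatorname{tr}B$ for $B\succeq0$.

(b) The variable $s$ is a convex combination of the variables $DQ_{1j}^2=\mathbb E[g_j^2\mid q]$. By Jensen's inequality, $\mathbb Es^{-1/4}\le\mathbb E|g_1|^{-1/2}<\infty$.

Now let $a\le D/30$. If $D\le15$, then $s\ge1/2$. Otherwise all $\lambda_j\le D/10$. Using $\mathbb E|g|^{-8}\ge D^{-4}$, and then concavity of $x\mapsto\log(1+2tx)$ on $[0,1/10]$,
$$\mathbb Es^{-4}\le\mathbb E\Big(\frac{g^\top\Sigma g}D\Big)^{-4}=\frac16\int_0^\infty t^3\prod_j\Big(1+\frac{2t\lambda_j}D\Big)^{-1/2}dt\le\frac16\int_0^\infty\frac{t^3\,dt}{(1+t/5)^5}<\infty.$$

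(c) We may assume $\operatorname{tr}B=0$. Then $h=\operatorname{tr}(BZ)$ is the centered version of $\sum_i(q_i^\top Aq_i)(q_i^\top Bq_i)$. It is invariant under sign changes of rows, so we may take $Q$ Haar on $SO(D)$.

On this group the Poincaré inequality $\operatorname{Var}f\le(C/D)\,\mathbb E|\nabla f|^2$ holds for the Frobenius metric (see Meckes, 2019, Chapter 5; for $D=2$ the group is a circle). Applying it to $h$ and $h^2$ gives $\|h\|_4\le CD^{-1/2}\||\nabla h|\|_4$.

The Euclidean gradient with respect to $q_i$ is $2(q_i^\top Bq_i)Aq_i+2(q_i^\top Aq_i)Bq_i$. By (7), and by (a) applied to $A^2$ and $B^2$, its length has $L^4$ norm at most $Ca\|B\|_F/D^{3/2}$. Summing squares over $i$ gives $\||\nabla h|\|_4\le Ca\|B\|_F/D$. ∎

The next lemma bounds the progress of one block from below, even after reweighting the rotations.

**Lemma 7.** *Let $X\ge0$ be a function of $Q$ with $\mathbb EX^2\le M(\mathbb EX)^2$. Then $\mathbb E[X\delta]\ge c_M(a^2/D)\,\mathbb EX$, where $c_M>0$ depends only on $M$.*

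*Proof.* For a quadratic polynomial $P$, the inequality of Carbery & Wright (2001) states that $\mathbb P(|P(g)|\le t\|P(g)\|_2)\le C\sqrt t$. Apply it to $g^\top Ag$, and use $\mathbb P(|g|^2>D/t)\le t$. For $t\in(0,1)$, each index $i$ then satisfies $|s_i-1|\ge t^2a/D$ except with probability $C\sqrt t$.

By Markov's inequality, the event $E$ that more than half of the indices fail has probability at most $2C\sqrt t$. Outside $E$, (4), (6) and $a\le D$ give $\delta\ge t^4a^2/(16D)$. Choose $t$ so that $2C\sqrt t\le1/(4M)$. By Cauchy–Schwarz, $\mathbb E[X\mathbf 1_E]\le\frac12\mathbb EX$. ∎

**Lemma 8.** *Let $Y=\mathcal K'/(\rho\mathcal K)$ and $\sigma^2=(1+a^2)/D^3$. Then $Y>0$ almost surely, and*
$$\mathbb EY=1,\qquad\mathbb EY^2\le C,\qquad0\le-\mathbb E\log Y\le C\sigma^2,\qquad\mathbb E\log^2Y\le C\sigma^2.$$

*Proof.* Theorem 1 gives $\mathbb EY=1$. Put $k_j=(\lambda_j-1)^2/\lambda_j$ and $k=\sum_jk_j=4\mathcal K$. Since $1/\lambda_j\le k+2$,
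$$\|\Sigma^{-1}-I\|_F^2=\sum_jk_j/\lambda_j\le k(k+2),\qquad a^2=\sum_j\lambda_jk_j\le(1+a)k.$$
By (4), $Y-1=\operatorname{tr}((\Sigma^{-1}-I)Z)/(\rho k)$. Lemma 6(c) therefore gives
$$\|Y-1\|_4^2\le C(a^2+2a^2/k)/D^3\le C\sigma^2\le C.$$

For the lower tail, expand
$$4\mathcal K'=\sum_i\big(s_i\,q_i^\top\Sigma^{-1}q_i-1\big)=\sum_i\sum_{j<m}Q_{ij}^2Q_{im}^2\frac{(\lambda_j-\lambda_m)^2}{\lambda_j\lambda_m}.$$
Thus $Y$ is a convex combination of the mean-one variables $D(D+2)Q_{ij}^2Q_{im}^2$. Each has the law of $\mathbb E[g_1^2g_2^2\mid q]$. Jensen's inequality gives $\mathbb EY^{-1/4}\le(\mathbb E|g_1|^{-1/2})^2<\infty$. By Cauchy–Schwarz and Markov's inequality,
$$\mathbb E[\log^2Y;\,Y<\tfrac12]\le C\,\mathbb P(Y<\tfrac12)^{1/2}\le C\sigma^2.$$

For $Y\ge\frac12$, both $\log^2Y$ and $\varphi(Y)$ are at most $4(Y-1)^2$. For $Y<\frac12$, we have $\varphi(Y)\le2\log^2Y$. Since $-\mathbb E\log Y=\mathbb E\varphi(Y)$, the claims follow. ∎

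In particular, every iterate satisfies Assumption 1 almost surely.

### A.3 Proof of Theorem 2

Fix $r\in(0,1]$ and put $u=\rho r$. Write $U,V,\Lambda$ for $U_u,V_u,\Lambda_u$ evaluated at $\Sigma$. Write $U',\Lambda'$ for $U_r,\Lambda_r$ evaluated at $\Sigma'$.

**Lemma 9.** *Under Assumption 1:*

(a) $\mathbb EU'\le U$ *and* $\mathbb E\Lambda'^2\le C\Lambda^2$.

(b) $|\mathbb E\Lambda'-\Lambda|\le C\Lambda\,(a+a^2)/D^2$.

(c) $\mathbb E\Lambda'\ge c\Lambda$.

*Proof.* Define
$$G=uI+(1-u)\Sigma,\qquad R=rG^{-1},\qquad N=uAG^{-1},\qquad H=R^{1/2}ZR^{1/2}.$$
The first three matrices are deterministic and diagonal. We have $0\prec R\preceq2I$, $I+N=\Sigma G^{-1}$ and $\mathbb EH=0$. By (5),
$$G':=rS+(1-r)\Sigma=G+rZ=G^{1/2}(I+H)G^{1/2}.$$
By (4), $(1-r)I+r\Sigma'^{-1}$ is similar to $\Sigma^{-1}G'$. Consequently,
$$U'-U=\tfrac12\operatorname{tr}\log(I+H),\qquad\Lambda'-\Lambda=U'-U+\tfrac14\operatorname{tr}\big[(I+N)((I+H)^{-1}-I)\big].\tag{8}$$

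We collect some deterministic bounds. The matrix $N-uA=-u(1-u)A^2G^{-1}$ is negative semidefinite, with trace $\operatorname{tr}N=-2V$. Moreover, $R-rI=-(1-u)N/\rho$. With Lemma 5(b,d), we obtain
$$\|N-uA\|_*\le4\Lambda,\qquad\operatorname{tr}R\le2uD+8\Lambda,\qquad u\mathcal L\le2\Lambda,\qquad ua^2\le8(1+a)\Lambda.\tag{9}$$

**Part (a).** By (8), $0\le\Lambda'\le U'\le U+\frac12\operatorname{tr}H$. This gives $\mathbb EU'\le U$. Next, $\operatorname{tr}H=\operatorname{tr}((R-rI)Z)$, and by (9),
$$a\|R-rI\|_F\le2a(ua+4\Lambda)\le C(1+a)\Lambda.$$
Lemma 6(c) and $a\le D$ give $\|\operatorname{tr}H\|_2\le C\Lambda$, which proves (a).

**Part (b).** By (a), $0\le\mathbb E\Lambda'\le2\Lambda$. This settles the case $a>D/30$, so assume $a\le D/30$. By (9), it suffices to prove
$$|\mathbb E\Lambda'-\Lambda|\le C(\Lambda a^2+ua^3)/D^2.\tag{10}$$

Split $N=N_1+N_2$, where $N_1$ is diagonal with entries $u(\lambda_j-1)\mathbf 1\{\lambda_j\le2\}$. These entries lie in $[-1,1]$. Also $|R_{jj}-r|\le2\min\{1,|\lambda_j-1|\}$. Lemma 5(c), $\operatorname{tr}A=0$ and (9) give
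$$\|N_1\|_F\le Cu\sqrt{\mathcal L},\qquad|\operatorname{tr}N_1|\le8u\mathcal L,\qquad\|R-rI\|_F\le C\sqrt{\mathcal L},\qquad\|N_2\|_*\le C\Lambda.\tag{11}$$

For $h>-1$, let $f(h)=|h|^3\max\{1,(1+h)^{-1}\}$. The second-order Taylor remainders of $\log(1+h)$ and $(1+h)^{-1}$ are at most $f(h)$ in absolute value. Use these expansions in (8), except in the $N_2$ term. There, use the identity $(I+H)^{-1}-I=-H+H(I+H)^{-1}H$.

The linear terms have mean zero, and the two multiples of $\operatorname{tr}H^2$ cancel. This cancellation is the reason for the inner coefficient $\frac12$ in (2). What remains is
$$|\mathbb E\Lambda'-\Lambda|\le|\mathbb E\operatorname{tr}(N_1H^2)|+|\mathbb E\operatorname{tr}(N_2H(I+H)^{-1}H)|+\mathbb E\operatorname{tr}f(H).\tag{12}$$

*First term.* We have
$$\mathbb E\operatorname{tr}(N_1H^2)=r\operatorname{tr}(N_1R\,\mathbb EZ^2)+\sum_{j,k}(N_1R)_{jj}(R_{kk}-r)\,\mathbb E[(Z_{jk})^2].$$
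By (5), $\mathbb EZ^2=\alpha I+\beta A^2$ with $|\alpha|\le2a^2/D^2$ and $|\beta|\le8/D^2$. By (11),
$$|\operatorname{tr}(N_1R)|\le|\operatorname{tr}N_1|+\|N_1\|_F\|R-rI\|_F\le Cu\mathcal L.$$
Also $|\operatorname{tr}(N_1RA^2)|\le2ua^3$.

Lemma 6(c) gives $\mathbb E[(Z_{jk})^2]\le Ca^2/D^3$. By Cauchy–Schwarz, the double sum has absolute value at most $C\|N_1\|_F\|R-rI\|_F\,a^2/D^2\le Cu\mathcal La^2/D^2$. Since $u\mathcal L\le2\Lambda$, the first term satisfies the bound in (10).

*Second term.* Since $G'\succeq rS$,
$$H(I+H)^{-1}H=R^{1/2}Z(rG'^{-1})ZR^{1/2}\preceq R^{1/2}ZS^{-1}ZR^{1/2}.$$
The $j$-th diagonal entry of the left side is therefore nonnegative and at most
$$2\sum_iQ_{ij}^2\,\frac{\big(s_i-1-(1-\rho)(\lambda_j-1)\big)^2}{s_i}.$$
By Hölder's inequality and Lemma 6(a,b), this has mean at most $Ca^2/D^2$. By (11), the second term is at most $C\Lambda a^2/D^2$.

*Third term.* We use Jensen's trace inequality. If $0\preceq T\preceq I$, $X$ is symmetric, and $\psi$ is convex with $\psi(0)=0$, then
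$$\operatorname{tr}\psi(T^{1/2}XT^{1/2})\le\operatorname{tr}(T\psi(X)).\tag{13}$$
Indeed, for each vector $v$ of an orthonormal eigenbasis of $T^{1/2}XT^{1/2}$, the vector $y=T^{1/2}v$ has $|y|\le1$. So $\psi(y^\top Xy)\le y^\top\psi(X)y$, and summing gives (13).

Note that $f(h)\le6|h|^3+((1+h)^{-1}-6)_+$. For the cubic part, write $H=R^{1/2}(S-I)R^{1/2}-(1-\rho)RA$. The triangle inequality for the Schatten 3-norm and (13) with $T=R/2$ give
$$\operatorname{tr}|H|^3\le C\sum_i(q_i^\top Rq_i)|s_i-1|^3+C\frac{a^3}{D^3}\operatorname{tr}R.$$

For the singular part, put $\tilde G=rI+(1-r)\Sigma$ and $T=r\tilde G^{-1}\preceq I$. From $\Sigma\preceq DI$ we get $\mathbb ES\preceq3I$. Hence $G\preceq3\tilde G$ and $T\preceq3R$.

The ordered eigenvalues of $(I+H)^{-1}$ are those of $G'^{-1/2}GG'^{-1/2}$. They are therefore at most those of $3G'^{-1/2}\tilde GG'^{-1/2}$, which has the same spectrum as $3(I+T^{1/2}(S-I)T^{1/2})^{-1}$. Apply (13) with $\psi(x)=(3/(1+x)-6)_+$ on $(-1,\infty)$:
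$$\operatorname{tr}\big((I+H)^{-1}-6I\big)_+\le3\sum_i(q_i^\top Rq_i)\Big(\frac3{s_i}-6\Big)_+\le72\sum_i(q_i^\top Rq_i)\frac{|s_i-1|^3}{s_i}.$$

Hölder's inequality, Lemma 6(a,b), (9) and $a\le D$ now give
$$\mathbb E\operatorname{tr}f(H)\le C\frac{a^3}{D^3}\operatorname{tr}R\le C\,\frac{ua^3+\Lambda a^2}{D^2}.$$
This bounds the last term of (12) and proves (10).

**Part (c).** If $a\le c_0D$ for a small absolute constant $c_0$, then (b) gives $\mathbb E\Lambda'\ge\Lambda/2$. Suppose $a>c_0D$.

Let $\xi=(q_1^\top\Sigma q_2)^2\le s_1s_2$. By (5), $D(D-1)\mathbb E\xi=a^2-\mathbb E\operatorname{tr}(S-I)^2=\rho a^2$, so $\mathbb E\xi\ge c$. Cauchy–Schwarz gives
$$\mathbb Ea'^2=D(D-1)\,\mathbb E\frac\xi{s_1s_2}\ge D(D-1)\frac{(\mathbb E\xi)^2}{\mathbb Es^4}\ge cD^2.$$
By Lemma 5(b,d), $U'\ge r\mathcal L'\ge ra'^2/(8D)$. Therefore
$$\mathbb EU'\ge crD.\tag{14}$$

Next, let $\Phi(\Sigma)=\log\det(I+r\Sigma^{-1})$. Then $2U\le\Phi(\Sigma)$. Also $\Phi(\Sigma')\le2U'+rD$, because $\log(w+r)\le\log w+r/w$ and $V_r(\Sigma')\ge0$.

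The function $x\mapsto\log\det(I+r\Sigma^{-1}\sum_ie^{x_i}q_iq_i^\top)$ is convex: expansion in principal minors writes the determinant as a positive combination of exponentials of linear functions. Its gradient at zero has entries $q_i^\top\Pi q_i$, where $\Pi=r(\Sigma+rI)^{-1}$. So for $\kappa\ge1$,
$$\kappa\Phi(\Sigma')\ge\log\det(I+\kappa r\Sigma^{-1}S)\ge\Phi(\Sigma)+\sum_i(q_i^\top\Pi q_i)\log(\kappa s_i).$$
By Cauchy–Schwarz and Lemma 6(a,b), the last sum has mean at least $(\log\kappa-C)\operatorname{tr}\Pi$. Choose an absolute $\kappa$ that makes this nonnegative. With (14),
$$2\Lambda\le2U\le\kappa(2\mathbb EU'+rD)\le C\,\mathbb EU'\le2C\,\mathbb E\Lambda'.\qquad∎$$

**Proof of (3).** Concavity of the square root gives $\Psi-\Psi'\ge\delta\,(1+1/(2\sqrt{\mathcal L}))$. Moreover,
$$a^2\Big(1+\frac1{2\sqrt{\mathcal L}}\Big)\ge\frac{a+a^2}3.$$
This is immediate for $a\ge\frac12$. For $a<\frac12$, it follows from $\mathcal L\le a^2/2$, which holds by Lemma 5(b).

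Lemma 9(a,c) allows us to take $X=\Lambda'$ in Lemma 7. Combining the result with Lemma 9(b) gives an absolute constant $C_0$ such that
$$|\mathbb E\Lambda'-\Lambda|\le\frac{C_0}D\,\mathbb E[\Lambda'(\Psi-\Psi')].\tag{15}$$

Fix $L$ and apply (15) conditionally to block $\ell+1$, with $r=\rho^{L-\ell-1}$. The process $\Lambda_{\rho^{L-\ell}}(\Sigma_\ell)$ starts at $\Lambda_{\rho^L}(\Sigma_0)$ and ends at $\mathcal L^{(L)}$.

For the lower bound, $e^x\ge1+x$ and (15) give
$$\mathbb E[\Lambda'e^{-C_0\Psi'/D}]\ge\Lambda e^{-C_0\Psi/D}.$$
Iterating yields $\mathbb E\mathcal L^{(L)}\ge e^{-C_0\eta}\Lambda_{\rho^L}(\Sigma_0)$.

For the upper bound, use $\Lambda'\le U'$ and $\mathbb EU'\le U$ in (15):
$$\mathbb E\Lambda'-\Lambda\le\frac{C_0}D\big(U\Psi-\mathbb E[U'\Psi']\big).$$
Both sides telescope over the blocks, so
$$\mathbb E\mathcal L^{(L)}-\Lambda_{\rho^L}(\Sigma_0)\le C_0\eta\,U_{\rho^L}(\Sigma_0)\le2C_0\eta\,\Lambda_{\rho^L}(\Sigma_0).$$
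The upper bound $2$ in (3) follows from Theorem 1 and Lemma 5(d).

**Proof of the limit.** Let $\Psi_0$ be the initial value of $\Psi$, and put $h_L=\rho^{-L}\mathbb E[\mathcal K^{(L)}\mathcal L^{(L)}]$. By Lemma 8, we may take $X=Y$ in Lemma 7. With Lemma 5(a,b), every block along the run satisfies
$$\mathbb E[\mathcal K'\mathcal L']=\rho\mathcal K\big(\mathcal L-\mathbb E[Y\delta]\big)\le\rho\mathcal K\mathcal L\,\big(1-ce^{-2\Psi_0}/D\big).$$
Hence $h_L\to0$.

Lemma 5(a) also gives $|\mathcal L^{(L)}-\mathcal K^{(L)}|\le C_1\mathcal K^{(L)}\sqrt{\mathcal L^{(L)}}$, where $C_1$ depends only on $\Psi_0$. By Cauchy–Schwarz and Theorem 1,
$$|\rho^{-L}\mathbb E\mathcal L^{(L)}-\mathcal K^{(0)}|\le C_1\sqrt{\mathcal K^{(0)}h_L}\to0.\qquad∎$$

### A.4 Proof of Theorem 3

Here $\mathcal L$ and $\mathcal K$ denote initial values. Put $\gamma=\log(1/\rho)\in[1/D,2/D]$. We first study
$$\tau(b)=\min\{L:\mathcal K^{(L)}\le e^{-b}\mathcal K\}.$$
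Since $\tau(0)=0$, fix $b>0$ and write $\tau=\tau(b)$.

Let $Y_\ell$ be the variable of Lemma 8 for block $\ell$, and let $a_\ell=\|\Sigma_\ell-I\|_F$. Doob's decomposition gives
$$\log(\mathcal K/\mathcal K^{(L)})=\gamma L+B_L-M_L,$$
where $M_L$ is a centered martingale and $B_L=\sum_{\ell\le L}\mathbb E[-\log Y_\ell\mid\Sigma_{\ell-1}]$ is nondecreasing. For a stopping time $t$ of finite mean,
$$\mathbb EB_t+\mathbb EM_t^2+\mathbb E\sum_{\ell\le t}\log^2Y_\ell\le C\,\mathbb E\sum_{\ell<t}\frac{1+a_\ell^2}{D^3}\le\frac C{D^2}\Big(\frac{\mathbb Et}D+\mathcal L\Big).\tag{16}$$
The first inequality is Lemma 8. The second uses Lemma 7 with $X=1$ and the fact that the loss decrements sum to at most $\mathcal L$.

For $t=\min(\tau,n)$, the level has not been reached at time $t-1$. Thus
$$\gamma t+B_t-M_t\le b+\gamma+|\log Y_t|.\tag{17}$$
Taking expectations and using (16) gives $\mathbb Et\le Db+1+C\sqrt{\mathbb Et/D+\mathcal L}$. Solving for $\mathbb Et$ and letting $n\to\infty$, we obtain $\mathbb E\tau\le C(1+Db+\sqrt{\mathcal L})$.

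So at $t=\tau$, the right side of (16) is at most $Cz/D^2$, where $z=1+b+\mathcal L$. At this time (17) still holds, and its left side is at least $b$. Hence
$$|\gamma\tau-b|\le\gamma+|\log Y_\tau|+B_\tau+|M_\tau|,$$
and (16) gives
$$\mathbb E|\tau(b)-b/\gamma|\le C(\sqrt z+z/D).\tag{18}$$
Since $a_\ell\le D$, we also have $b\le\gamma\,\mathbb E\tau+\mathbb EB_\tau\le C\,\mathbb E\tau/D$, that is,
$$\mathbb E\tau(b)\ge cDb.\tag{19}$$

It remains to pass to the training loss. Let $b_*=\log(\mathcal K/\varepsilon)=\gamma L_*$. If $\mathcal L^{(L)}\le\varepsilon$, then Lemma 5(a) gives $\mathcal K^{(L)}\le\varepsilon e^{4\sqrt\varepsilon}$. Conversely, suppose $\mathcal K^{(L)}\le\varepsilon e^{-7\sqrt\varepsilon}$. Lemma 5(d) gives $\mathcal L^{(L)}\le2\varepsilon$, and Lemma 5(a) improves this to $\mathcal L^{(L)}\le\varepsilon$. Therefore
$$\tau\big((b_*-7\sqrt\varepsilon)_+\big)\le T_\varepsilon\le\tau(b_*+7\sqrt\varepsilon).\tag{20}$$

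By the AM–GM inequality and $\mathcal K\le e^{b_*}$,
$$\mathcal L\le\tfrac D2\log(1+4\mathcal K/D)\le2+\tfrac D2b_*\le2+L_*.$$
So $z\le C(1+L_*)$ at both ends of (20), and (18) proves the first claim.

If $b_*\ge8$, then $L_*\ge4D$, so the first claim gives $\mathbb ET_\varepsilon\le CL_*$. Finally, (19) and (20) give $\mathbb ET_\varepsilon\ge cD(b_*-7)\ge cL_*$. ∎

### A.5 Proof of Corollary 4

By (4) and Lemma 5(a), both $|\log(\mathcal L^{(L)}/\mathcal K^{(L)})|$ and $|\log(\mathcal L/\mathcal K)|$ are at most $2(\mathcal L+\sqrt{\mathcal L})$. Combining this with $\mathbb E\mathcal K^{(L)}=\rho^L\mathcal K$ gives the first bound. The second follows from Theorem 1 and $\mathcal K\le\mathcal L/\lambda_{\min}$. ∎
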